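# Entropy-Based ELBOs with Structured Covariances Can Lose the Sparse Code

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse coding with a Laplace prior can be trained with an analytic, entropy-based ELBO. To keep training affordable, the posterior covariances are restricted to be diagonal or diagonal plus low rank. We determine the worst-case cost of such restrictions *after the dictionary has been learned*, for $H$ latents and $D>H$ observables. The results cover every covariance family given by rational functions of polynomial degree in $o(H^2/\log H)$ parameters: (A) on data from the model itself, the worst-case loss tends to $\log(2/\sqrt\pi)\approx0.121$ nats per latent, which principal component analysis (PCA) already achieves; (B) on the data attaining this loss, near-maximizers of the objective miss almost all sources, whereas full covariances recover all of them; and (C) on arbitrary data, even whitened data, the worst-case loss is $(\frac12-o(1))\log H$ nats per latent. Both constants are sharp, and the parameter count is optimal up to its logarithm. The lower bounds allow arbitrary encoders and non-Gaussian variational distributions.

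## 1 INTRODUCTION AND RELATED WORK

A sparse code explains a data vector $x\in\mathbb R^D$ by a latent vector $z\in\mathbb R^H$ with few large entries. Its usual probabilistic form (Olshausen and Field, 1996) is

$$
p(z)=\prod_{h=1}^H\frac{1}{2\lambda_h}e^{-|z_h|/\lambda_h},\qquad p(x\mid z)=\mathcal N(x\mid Wz,\sigma^2I). \tag{1}
$$

The parameters are commonly learned by maximizing the ELBO together with variational distributions $q(z\mid x)$. Velychko, Damm, Fischer and Lücke (2024) solved this maximization for $\lambda$ and $\sigma^2$. What remains is an objective made of three entropies,

$$
\mathcal L(W,q)=\mathbb E\,\mathcal H[q(z\mid x)]-\sum_{h=1}^H\log(2e\lambda_h)-\frac D2\log(2\pi e\sigma^2), \tag{2}
$$

where $\lambda_h=\mathbb E|z_h|$ and $\sigma^2=\frac1D\mathbb E\|x-Wz\|^2$. Expectations are over the data and over $q$. For Gaussian $q$, they showed that every term is analytic.

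A full covariance takes of order $H^2$ parameters per data point. Their image experiments therefore use diagonal covariances, or diagonal ones plus a term of rank five, and they report that the low-rank term raises the ELBO. We ask how far such improvements can go. Can some inexpensive covariance family always learn about as well as the full one?

It is not enough to ask how well a family approximates a given posterior. The dictionary has more than $H^2$ free entries and can reshape the posterior to suit the family. With a Gaussian prior this costs nothing: a rotation of the latents makes the posterior diagonal, and the diagonal ELBO attains the maximal likelihood (Lucas et al., 2019). With a Laplace prior, the same rotation mixes the sources.

Earlier work includes (i) the observation that factorized posteriors pull independent component analysis (ICA) towards orthogonal, PCA-like dictionaries (Ilin and Valpola, 2005; Turner and Sahani, 2011; Stühmer et al., 2020), (ii) the corresponding effect in variational autoencoders (Rolínek et al., 2019), (iii) error bounds for diagonal and low-rank approximations of a fixed posterior (Bhatia et al., 2022; Margossian and Saul, 2023), and (iv) the bias that these approximations cause in the hyperparameters of linear regression (Harvey et al., 2026).

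The mechanism behind our results is that of (i), which is the closest work. Those papers identify a bias of the factorized family. We find its exact worst-case size, prove that it can remove almost all sources at the global optimum, and show that structured covariances cannot repair it. To our knowledge, the sharp constants are new even for diagonal covariances.

## 2 THE COST OF DIAGONAL COVARIANCES

We first fix the setting and bound the loss of the diagonal family. Section 3 shows that richer families cannot improve on these bounds.

### 2.1 Solutions and Structured Families

The data follow a distribution $P$ with finite second moments, for instance the empirical distribution of a data set. A *solution* is a pair $(W,q)$, where $q(z\mid x)$ is a conditional density with covariance $T(x)$ and $\mathbb E\|z\|^2<\infty$. Rescaling a latent and inversely rescaling its column leaves Eq. (2) unchanged, so we do not normalize the columns of $W$. A zero column represents the limit of a collapsed latent.

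A set $\mathcal F$ of positive definite $H\times H$ matrices is **$(k,d)$-structured** if all its members have the form

$$
T=S\,\frac{\Psi(\phi)}{\psi(\phi)}\,S,\qquad \phi\in\mathbb R^k,\quad S\text{ diagonal}. \tag{3}
$$

Here $\psi$ and the entries of $\Psi$ are fixed polynomials of degree at most $d$, where $d\ge1$. Enlarging $\mathcal F$ if necessary, we assume that it is closed under $T\mapsto STS$ for positive diagonal $S$.

Diagonal matrices have $k=0$. Diagonal plus rank $r$ has $k=Hr$ and $d=2$. A fixed pattern of $k$ free entries in the covariance, the precision, or a Cholesky factor of either has $d\le2H$.

We write $\mathcal L_{\mathcal F}$ for the supremum of Eq. (2) over Gaussian solutions with all $T(x)\in\mathcal F$. The cases $\mathcal L_{\rm diag}$ and $\mathcal L_{\rm full}$ refer to diagonal and unrestricted covariances. By *model data* we mean

$$
x=As+\omega\xi, \tag{4}
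$$

where $A\in\mathbb R^{D\times H}$, $\omega>0$, the sources $s_i$ are independent Laplace variables of unit variance, and $\xi$ is independent standard Gaussian noise. For such data, the maximal expected log-likelihood is $\mathcal L^{\rm LL}=-\mathcal H[P]$, and every solution has $\mathcal L\le\mathcal L^{\rm LL}$.

### 2.2 Two Upper Bounds

Let $c_*=\log(2/\sqrt\pi)$.

**Theorem 1 (Loss of the diagonal family).**

(a) *For model data, $\mathcal L_{\rm diag}\ge\mathcal L^{\rm LL}-c_*H$. A solution whose columns are principal axes of the data satisfies this bound.*

(b) *For arbitrary data, $\mathcal L_{\rm diag}\ge\mathcal L_{\rm full}-\frac H2\log H$.*

*Proof.* (a) Choose an orthogonal $O$ such that $W=AO^\top$ has orthogonal columns. Let $q$ be the posterior of the model with dictionary $W$, noise variance $\omega^2$ and prior $\mathcal N(0,I)$. It is a diagonal Gaussian. We call $(W,q)$ the *PCA solution*.

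The marginal $g$ of this Gaussian model has the same first two moments as $P$. Hence $\mathbb Ez_h^2=1$ and $\sigma^2=\omega^2$ also under $P$. Laplace variables are centered Gaussian scale mixtures, and therefore so is $z_h$. Jensen's inequality gives $\lambda_h\le\sqrt{2/\pi}$. By the chain rule for entropies in the Gaussian model,

$$
\mathcal L(W,q)\ge-\mathcal H[g]+\tfrac H2\log(2\pi e)-H\log\big(2e\sqrt{2/\pi}\big).
$$

Data processing from $s$ to $x$ gives

$$
\mathcal H[g]-\mathcal H[P]=D_{\rm KL}(P\,\|\,g)\le\tfrac H2\log(2\pi e)-H\log(\sqrt2\,e).
$$

Combining the two inequalities proves (a).

(b) Take any Gaussian solution and rescale it so that all $\lambda_h=1$. Choose an orthogonal $O$ such that $WO^\top$ has orthogonal columns, and set $z'=Oz$. Then

$$
\sum_h\mathbb E|z'_h|\le\sqrt H\,\mathbb E\|z\|_2\le\sqrt H\,\mathbb E\|z\|_1=H^{3/2}.
$$

By concavity of the logarithm, the prior entropy grows by at most $\frac H2\log H$. The other two entropies are unchanged.

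Now replace $q(z'\mid x)$ by the product of its marginals. This preserves the scales and cannot lower the entropy of $q$. It also preserves $\sigma^2$, because the columns are orthogonal. ∎

## 3 LOWER BOUNDS FOR STRUCTURED COVARIANCES

From now on, $3\le H<D$ and $A$ has full column rank. We set $\Gamma=(A^\top A)^{-1/2}$ and write $R_h$ for row $h$ of a matrix $R$. The letter $C$ denotes absolute constants.

### 3.1 The Objective at Low Noise

At low noise, any competitive code is close to a linear mixture $Rs$ of the sources. To describe its objective value, define

$$
\|v\|_s=\mathbb E|v^\top s|,\qquad \Delta(X)=\tfrac12\big(\|X\|_F^2-H\big)-\log|\det X|\ \ge0,
$$

$$
J(R,T)=-\log|\det R|+\Delta\big(\Gamma^{-1}R^{-1}T^{1/2}\big),\qquad \ell(R,T)=\sum_h\log\|R_h\|_s+J(R,T),
$$

$$
\mathcal L_0=\log\det\Gamma-H\log(2e)-\tfrac{D-H}2\log(2\pi e\omega^2).
$$

Without $\Delta$, the function $\ell$ is the quasi-likelihood contrast of noiseless ICA (Pham and Garat, 1997). The term $\Delta$ is the price of a mismatched covariance. Note that $\ell(SR,STS)=\ell(R,T)$ for positive diagonal $S$.

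**Lemma 1 (Low-noise limit).** *In Eq. (4), let $s$ and $\xi$ be any independent centered vectors with finite second moments, such that $\mathbb E\xi\xi^\top=I$ and $\|\cdot\|_s$ is a norm. Fix $A$ and let $\omega\to0$.*

(a) *The solution $W=A$, $q=\mathcal N(A^+x,\omega^2\Gamma^2)$ satisfies $\mathcal L_0-\mathcal L\to\sum_h\log\mathbb E|s_h|$.*

(b) *Consider a sequence of solutions with covariances in $\mathcal F$ for which $\mathcal L_0-\mathcal L$ is bounded above. Along a subsequence, and after rescaling the latents, there is an invertible $R$ with rows of unit length such that*

$$
\mathbb E\|z-Rs\|^2\to0\qquad\text{and}\qquad\liminf\,(\mathcal L_0-\mathcal L)\ge\inf_{T\in\mathcal F}\ell(R,T).
$$

The proof is in Appendix A.

### 3.2 Data from the Model Itself

We measure source recovery by

$$
\rho=\frac1H\sum_{h=1}^H\max_i\operatorname{corr}(z_h,s_i)^2 .
$$

The squared correlations of one latent with the sources sum to at most one. Hence at most a fraction $\rho/t^4$ of the sources have absolute correlation $t$ or more with any latent.

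**Theorem 2 (Structured covariances lose the sources).** *Let $\mathcal F$ be $(k,d)$-structured and let $\kappa\ge2$. Consider model data with*

$$
\Gamma=U\operatorname{diag}\big(\kappa^{1/H},\kappa^{2/H},\dots,\kappa\big)U^\top ,
$$

*where $U$ is a uniformly random rotation, so that $A$ has condition number below $\kappa$. Set*

$$
B=(k+H)\log(dH\kappa),\qquad \varepsilon=C\Big(\frac1{\sqrt{\log\kappa}}+\frac B{H^2}\Big).
$$

(a) *With probability at least $1-e^{-H}$, the following holds for all sufficiently small $\omega$. Every solution with covariances in $\mathcal F$, Gaussian or not, satisfies*

$$
\frac{\mathcal L^{\rm LL}-\mathcal L(W,q)}H\ \ge\ c_*+\frac{\rho}{12}-\varepsilon. \tag{5}
$$

(b) *For every $U$, we have $\mathcal L^{\rm LL}-\mathcal L_{\rm full}\to0$ as $\omega\to0$. Any solutions with $\mathcal L^{\rm LL}-\mathcal L\to0$ recover all sources in the limit, up to order, sign and scale.*

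*Proof sketch.* A small value of $J$ forces $R$ to match the eigenvectors of $T$ to those of $\Gamma$, roughly in order. This removes almost all the freedom of the dictionary. A structured family offers only $e^{CB}$ essentially different eigenbases. For random $U$, each of them leads to a matrix $R$ with mostly small entries. Making entries large costs more in $J$ than it saves in prior entropy. Appendices B and C give the full proof.

By Theorem 1(a) and Eq. (5), no structured solution beats the PCA solution by more than $\varepsilon$ nats per latent. Moreover, **every structured solution that is at least as good as the PCA solution has $\rho\le12\varepsilon$.**

The diagonal family needs no randomness. For it, Eq. (5) holds whenever all $|U_{ij}|\le\mu/\sqrt H$, with $\varepsilon=C\mu^2\big((\log\kappa)^{-1/2}+H^{-1}\big)$ (Appendix C). An example is a smoothing filter that is diagonal in the discrete cosine basis, for which $\mu=\sqrt2$.

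### 3.3 Arbitrary Data

For data that are sparser than the prior, the loss per latent is unbounded.

**Theorem 3 (Logarithmic loss per latent).** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. If $\mathcal F$ is $(k,d)$-structured and $(k+H)\log(dH)\le cH^2$, then there is a finite data set in $\mathbb R^D$ on which every solution with covariances in $\mathcal F$ satisfies*

$$
\mathcal L(W,q)\le\mathcal L_{\rm full}-\big(\tfrac12-\varepsilon\big)H\log H<\infty .
$$

*The data set is centered and white on its $H$-dimensional principal subspace.*

*Proof sketch.* We use sources with, typically, one nonzero entry, so that $\|\cdot\|_s$ is comparable to the $l_1$ norm. A small value of $J$ forces most of the row space of $R$ to be almost orthogonal to a random subspace. Matrices with rows of unit $l_1$ norm have a small net, and they can meet this constraint only if their determinant is tiny. Appendices B and D give the full proof.

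**Corollary 1 (Exact worst cases).** *Let $H\to\infty$. Suppose that $\mathcal F$ contains the diagonal covariances and that $(k+H)\log(dH)=o(H^2)$. Then*

$$
\sup_{\text{model data}}\big(\mathcal L^{\rm LL}-\mathcal L_{\mathcal F}\big)=\big(c_*-o(1)\big)H,
\qquad
\sup_{P:\ \mathcal L_{\rm full}<\infty}\big(\mathcal L_{\rm full}-\mathcal L_{\mathcal F}\big)=\big(\tfrac12-o(1)\big)H\log H .
$$

*Proof.* The upper bounds are Theorem 1. For the lower bounds, use Theorem 3, and Theorem 2 with any $\kappa\le H$ that tends to infinity. ∎

The condition number may grow arbitrarily slowly here. The corollary covers diagonal plus rank $r$ for all $r=o(H/\log H)$. The full family has $k=H(H+1)/2$ and $d=1$, so the condition on $k$ is optimal up to the logarithm.

### 3.4 Relation to Amortization, Annealing and Whitening

The lower bounds let each data point have its own mean and its own covariance in $\mathcal F$. They therefore hold for encoder networks of any size. Entropy annealing does not avoid them either, since a schedule that ends at unit weights ends by optimizing Eq. (2).

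If $A$ has orthogonal columns, the covariance in Lemma 1(a) is diagonal and nothing is lost at low noise. Whitening moves model data towards this case. Theorem 3 shows that whitening is not a general remedy.

Tying the covariance to the dictionary does repair both examples. The full-covariance benchmark in both proofs is $T=\sigma^2(W^\top W)^{-1}$, which needs no free covariance parameters. More generally, optimal Gaussian precisions have the form $W^\top W/\sigma^2$ plus a diagonal matrix (Opper and Archambeau, 2009). Such a family escapes our bounds because the entries of $W$ count towards $k$ in Eq. (3).

## 4 DISCUSSION

Theorems 1–3 determine, to leading order, the worst-case price of making the entropy-based ELBO inexpensive through a fixed covariance family. The two constants have simple meanings. A dense unit-norm mixture of Laplace sources has a mean magnitude $2/\sqrt\pi$ times that of one source. For sources with a single active entry, the factor is of order $\sqrt H$. In the worst case, the objective pays for this mixing in full in order to obtain a posterior that it can represent. A small ELBO deficit can thus hide a complete failure of the code: in Theorem 2, about 0.12 nats per latent separate recovering all sources from recovering almost none.

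The results have limits. The lower bounds assume $H<D$ and low noise, and we do not quantify the noise threshold. The constants $C$ and $c$ are not optimized, so we make no numerical claim about image patches at $H=100$. The overcomplete case and the exact trade-off for ranks proportional to $H$ remain open.

# Supplementary Materials

Besides standard matrix inequalities, we use two published results.

**Sign patterns** (Warren, 1968; in this form Goldberg and Jerrum, 1995). A list of $m$ real polynomials of degree at most $\delta$ in $n\le m$ variables takes at most $(8e\delta m/n)^n$ sign patterns in $\{-,0,+\}^m$.

**Concentration** (Meckes, 2019, Theorem 5.17). Let $U$ be uniform on $SO(H)$ with $H\ge3$, and let $f$ be $L$-Lipschitz in the Frobenius norm. Then

$$
\Pr\big(f(U)\ge\mathbb Ef+t\big)\le e^{-(H-2)t^2/(24L^2)}\le e^{-Ht^2/(72L^2)}. \tag{6}
$$

The strategy of testing a random rotation against a small net goes back to Kashin (1977) and Gluskin (1981).

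## A PROOF OF LEMMA 1

**(a)** The part of $x$ orthogonal to the range of $A$ contributes $(D-H)\omega^2$ to the reconstruction error, and the covariance contributes $H\omega^2$. Thus $\sigma=\omega$, and Eq. (2) equals $\mathcal L_0-\sum_h\log\lambda_h$. Finally, $\lambda_h\to\mathbb E|s_h|$.

**(b)** Rescale so that all $\lambda_h=1$. Gibbs' inequality against the Laplace prior gives $\mathbb E\mathcal H[q]\le H\log(2e)$, and hence

$$
\mathcal L\le-\tfrac D2\log(2\pi e\sigma^2). \tag{7}
$$

Since $D>H$, we have $\mathcal L_0\to\infty$, and therefore $\sigma\to0$.

For a unit vector $v$ in the range of $A$,

$$
\|A^\top v\|_s\le\|W^\top v\|_1+\sqrt D\,\sigma+\omega .
$$

The left side is bounded away from zero on the unit sphere of this $H$-dimensional space. So the smallest eigenvalue of $G=W^\top W$ is eventually bounded away from zero.

The part of $x$ orthogonal to the range of $W$ has mean square at least $(D-H)\omega^2$. Thus

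$$
D\sigma^2\ge(D-H)\omega^2+\mathbb E\operatorname{tr}\big(GT(x)\big).
$$

Write the last term of Eq. (2) as $-\frac D2\log(2\pi\sigma^2)-D\sigma^2/(2\sigma^2)$ and insert this bound in the numerator. Together with $\mathcal H[q]\le\frac12\log\det(2\pi eT(x))$, this gives

$$
\mathcal L\le-H\log(2e)-\tfrac12\log\det G-\mathbb E\,\Delta\big(G^{1/2}T(x)^{1/2}/\sigma\big)-\tfrac{D-H}2\Big[\log(2\pi\sigma^2)+\frac{\omega^2}{\sigma^2}\Big].
$$

The bracket is at least $\log(2\pi e\omega^2)$. Choose $x$ at which $\Delta$ is at most its mean, and set $T=T(x)/\sigma^2\in\mathcal F$. Then

$$
\mathcal L_0-\mathcal L\ge\log\det\Gamma+\tfrac12\log\det G+\Delta\big(G^{1/2}T^{1/2}\big). \tag{8}
$$

Hence $\det G$ is bounded above, and so $W$ is bounded. Pass to a subsequence with $W\to W_\infty$. The limit has full rank.

Since $Wz-As\to0$ in mean square, we get $z-Rs\to0$ in mean square for $R=W_\infty^+A$. It follows that $A=W_\infty R$. Thus $R$ is invertible, $\|R_h\|_s=1$, and $G\to R^{-\top}\Gamma^{-2}R^{-1}$.

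By Eq. (8), $T$ stays in a compact set of positive definite matrices. Also, $\Delta(G^{1/2}T^{1/2})$ depends only on the trace and determinant of $GT$. The right side of Eq. (8) is therefore $\ell(R,T)+o(1)$. The invariance of $\ell$ lets us normalize the rows of $R$. ∎

## B A FINITE CATALOGUE OF EIGENBASES

For a matrix $Y$, write $\operatorname{vol}(Y)=\det(Y^\top Y)^{1/2}$. Write $V_n$ for the first $n$ columns of a matrix $V$.

Let $M$ be an $H\times H$ matrix with $\|M\|_F^2\le H$. Since $\log t\le t^2/5$, any product of a subset of its singular values is at most $e^{H/5}$. Applying this also to the complementary subset gives

$$
|\det M|\,e^{-H/5}\operatorname{vol}(Y)\le\operatorname{vol}(MY)\le e^{H/5}\operatorname{vol}(Y). \tag{9}
$$

Moreover, $|\det M|\le1$. In particular, $J(R,T)\ge0$ whenever $\|R\|_F^2=H$.

**Lemma 2 (Catalogue).** *Let $\mathcal F$ be $(k,d)$-structured and let $\kappa\ge2$. There is a set $\mathcal V$ of orthogonal matrices, depending only on $\mathcal F$ and $\kappa$, with*

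$$
\log|\mathcal V|\le C(k+H)\log(dH\kappa)
$$

*and the following property. Let $\Gamma$ have eigenvalues $1\le\gamma_1\le\dots\le\gamma_H\le\kappa$, let $R$ be invertible with $\|R\|_F^2=H$, and let $T\in\mathcal F$. Then some $V\in\mathcal V$ satisfies, for all $n\le H$,*

$$
\log\operatorname{vol}(\Gamma Y_n)\le\sum_{i\le n}\log\gamma_i+2J(R,T)+2H, \tag{10}
$$

*where $Y_n$ is an orthonormal basis of the column space of $R^\top V_n$.*

*Proof.* **The catalogue.** Divide $\{T\in\mathcal F:\|T\|_{\rm op}\le H^2\kappa^2\}$ into cells according to the integers $\lfloor HT_{ij}\rfloor$. By Eq. (3), the cell is determined by the signs of the polynomials

$$
\psi(\phi)\big(HS_{ii}S_{jj}\Psi_{ij}(\phi)-a\,\psi(\phi)\big),\qquad a\in\mathbb Z,\quad |a|\le H^3\kappa^2+1 .
$$

There are at most $5H^5\kappa^2$ of them, of degree at most $2d+2$ in $k+H$ variables. The sign-pattern bound, with repeated polynomials if there are too few, gives the stated count of cells.

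From each cell choose one matrix $T_c$. Put into $\mathcal V$ an orthonormal eigenbasis of $T_c$, ordered by increasing eigenvalue.

**Choice of $V$.** Let $J=J(R,T)$ and $X=\Gamma^{-1}R^{-1}T^{1/2}$. Multiply $T$ by a scalar so that $\|X\|_F^2=H$. This minimizes $\Delta$ over scalar multiples, so afterwards $|\det R\,\det X|\ge e^{-J}$.

Now $T^{1/2}=R\Gamma X=X^\top\Gamma R^\top$ has norm at most $H\kappa$, so $T$ lies in a cell. Let $V$ be the basis chosen for that cell, and set $T_0=T_c+I$. Since $\|T-T_c\|_{\rm op}\le1$,

$$
T\preceq T_0\preceq T+2I .
$$

**Volumes.** Applying Eq. (9) to $X^\top$ and $R^\top$ gives

$$
\operatorname{vol}(T_0^{1/2}V_n)\ge\operatorname{vol}(X^\top\Gamma R^\top V_n)\ge e^{-J-2H/5}\operatorname{vol}(\Gamma Y_n).
$$

The left side equals $\det T_0^{1/2}$ divided by the product of the $H-n$ largest eigenvalues of $T_0^{1/2}$. That product is the largest factor by which $T_0^{1/2}$ expands $(H-n)$-dimensional volumes. By $T_0\succeq T$ and Eq. (9), it is at least $e^{-J-2H/5}\prod_{i>n}\gamma_i$.

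Let $t_i$ be the eigenvalues of $T^{1/2}$. Using Eq. (9) once more, together with $\gamma_i\ge1$,

$$
\det T_0^{1/2}\le3^{H/2}\prod_i\max(1,t_i)\le3^{H/2}e^{2H/5}\det\Gamma .
$$

These three estimates give Eq. (10), because $\frac65+\frac12\log3<2$. ∎

## C PROOF OF THEOREM 2

**Step 1: the benchmark.** Split $x$ into its parts in the range of $A$ and orthogonal to it. These parts are independent. Adding independent noise does not decrease entropy, so

$$
\mathcal H[P]\ge H\log(\sqrt2\,e)-\log\det\Gamma+\tfrac{D-H}2\log(2\pi e\omega^2).
$$

Thus $\mathcal L^{\rm LL}\le\mathcal L_0+H\log\sqrt2$. Since $\mathbb E|s_h|=1/\sqrt2$, the solution in Lemma 1(a) attains this bound in the limit. Hence

$$
\mathcal L^{\rm LL}=\mathcal L_0+H\log\sqrt2+o(1)=\mathcal L_{\rm full}+o(1). \tag{11}
$$

**Step 2: mixtures of Laplace sources.** Write $s_i=\sqrt{u_i}\,g_i$ with independent standard exponential $u_i$ and standard normal $g_i$. For a unit vector $v$, set $y=\sum_iv_i^2u_i$. Then $\|v\|_s=\sqrt{2/\pi}\;\mathbb Ey^{1/2}$.

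Integration by parts gives $\mathbb E[(u_i-1)f(u_i)]=\mathbb E[u_if'(u_i)]$. Therefore

$$
\mathbb E\big[(y-1)y^{1/2}\big]=\tfrac12\sum_iv_i^4\,\mathbb E\big[u_iy^{-1/2}\big]\le\tfrac12\|v\|_\infty^2\,\mathbb Ey^{1/2}.
$$

By Cauchy–Schwarz,

$$
1=(\mathbb Ey)^2\le\mathbb Ey^{1/2}\,\mathbb Ey^{3/2}\le\big(1+\tfrac12\|v\|_\infty^2\big)(\mathbb Ey^{1/2})^2 .
$$

Taking logarithms,

$$
\log\big(\sqrt2\,\|v\|_s\big)\ge c_*-\tfrac14\|v\|_\infty^2 . \tag{12}
$$

Strict concavity of the square root also gives $\sqrt2\|v\|_s\ge1$, with equality only for signed coordinate vectors.

Part (b) now follows. If $\mathcal L^{\rm LL}-\mathcal L\to0$, then by Eq. (11) every limit $R$ from Lemma 1(b) satisfies

$$
\sum_h\log(\sqrt2\|R_h\|_s)-\log|\det R|\le0 .
$$

Each summand and the term $-\log|\det R|$ are nonnegative. As $R$ is invertible, it is a signed permutation.

**Step 3: reduction of part (a).** We will show that, with the stated probability,

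$$
J(R,T)\ge\tfrac13\sum_h\|R_h\|_\infty^2-\tfrac12\varepsilon H \tag{13}
$$

for all invertible $R$ with unit rows and all $T\in\mathcal F$. Together with Eq. (12), this gives

$$
\ell(R,T)+H\log\sqrt2\ge\big(c_*-\tfrac12\varepsilon\big)H+\tfrac1{12}\sum_h\|R_h\|_\infty^2 .
$$

Suppose that Eq. (5) fails along a sequence $\omega\to0$. Then Lemma 1(b) applies, and $\operatorname{corr}(z_h,s_i)\to R_{hi}$ along its subsequence. The last display and Eq. (11) give a contradiction.

It remains to prove Eq. (13). It is immediate if $J>H$, so assume $J\le H$.

**Step 4: alignment.** Take $V$ from Lemma 2. By Gram–Schmidt on the rows, write

$$
V^\top RU=\Lambda O,
$$

with $O$ orthogonal and $\Lambda$ lower triangular with positive diagonal. Set $Z=VOU^\top$. Since $\|\Lambda\|_F^2=H$,

$$
J\ge-\sum_i\log\Lambda_{ii}\ge H-\operatorname{tr}\Lambda=\tfrac12\|\Lambda-I\|_F^2=\tfrac12\|R-Z\|_F^2 . \tag{14}
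$$

We may take $Y_n$ to be the first $n$ columns of $UO^\top$. Jensen's inequality, applied in an eigenbasis of $Y_n^\top\Gamma^2Y_n$, gives $\log\operatorname{vol}(\Gamma Y_n)\ge\operatorname{tr}\big(Y_n^\top(\log\Gamma)Y_n\big)$. So Eq. (10) implies

$$
\frac{\log\kappa}H\sum_{i\le n}\sum_jO_{ij}^2\,(j-i)\le4H .
$$

Sum over $n=1,\dots,H$. The matrix $(O_{ij}^2)$ is doubly stochastic, so

$$
\sum_{i,j}O_{ij}^2(H+1-i)(j-i)=\tfrac12\sum_{i,j}O_{ij}^2(i-j)^2 .
$$

With $\eta=(8/\log\kappa)^{1/2}$, it follows that $O$ belongs to the fixed set

$$
\mathcal O=\Big\{O\text{ orthogonal}:\ \sum_{i,j}O_{ij}^2(i-j)^2\le\eta^2H^3\Big\}.
$$

**Step 5: the entries of $Z$ are small.** Let $w_{ij}=1+(i-j)^2/(\eta H)^2$. For $O\in\mathcal O$ and every $i$,

$$
\sum_{i',j}w_{i'j}O_{i'j}^2\le2H,\qquad\sum_jw_{ij}^{-1}\le1+\pi\eta H . \tag{15}
$$

Fix $V\in\mathcal V$ and a matrix $M$ with $\|M\|_F=1$. The function

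$$
f(U)=\max_{O\in\mathcal O}\langle M,VOU^\top\rangle
$$

is 1-Lipschitz. Each column of $U$ is uniform on the sphere, so $\mathbb E(V^\top MU)_{ij}^2=\|(V^\top M)_i\|^2/H$. Cauchy–Schwarz and Eq. (15) give

$$
\mathbb Ef\le\Big(2H\sum_{i,j}w_{ij}^{-1}\,\mathbb E(V^\top MU)_{ij}^2\Big)^{1/2}\le\sqrt{2+2\pi\eta H}.
$$

Now choose one position in each row, which can be done in $H^H$ ways. For each choice, let $M$ range over a $\frac12$-net of the unit sphere of matrices supported on these positions. Such a net needs at most $5^H$ points. For any $Z$, one of these matrices satisfies

$$
\Big(\sum_h\|Z_h\|_\infty^2\Big)^{1/2}\le2\langle M,Z\rangle .
$$

There are at most $|\mathcal V|(5H)^H\le e^{CB}$ pairs $(V,M)$, and they do not depend on $U$. Apply Eq. (6), with $t^2$ a large constant multiple of $B/H$, and take a union bound. With probability at least $1-e^{-H}$, simultaneously for all $V\in\mathcal V$ and $O\in\mathcal O$,

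$$
\sum_h\|Z_h\|_\infty^2\le C\big(\eta H+B/H\big)\le\tfrac12\varepsilon H . \tag{16}
$$

The last inequality fixes the constant in the definition of $\varepsilon$.

**Step 6: conclusion.** We have $\|R_h\|_\infty\le\|Z_h\|_\infty+\|R_h-Z_h\|_2$ and $(a+b)^2\le3a^2+\frac32b^2$. By Eqs. (14) and (16),

$$
\tfrac13\sum_h\|R_h\|_\infty^2\le\sum_h\|Z_h\|_\infty^2+\tfrac12\|R-Z\|_F^2\le\tfrac12\varepsilon H+J .
$$

This is Eq. (13). ∎

**The deterministic version.** For the diagonal family, $\mathcal V$ can be chosen to consist of permutation matrices. If all $|U_{ij}|\le\mu/\sqrt H$, then Cauchy–Schwarz and Eq. (15) give

$$
\sum_h\|Z_h\|_\infty^2\le\frac{\mu^2}H\sum_i\Big(\sum_j|O_{ij}|\Big)^2\le2\mu^2(1+\pi\eta H).
$$

This replaces Eq. (16), the only place where randomness was used.

## D PROOF OF THEOREM 3

Set

$$
\alpha=\varepsilon/10,\quad p=\lceil\alpha H\rceil,\quad n=H-p,\quad m=\lceil H^{1-\alpha}\rceil,\quad K=1+64/\alpha^2,\quad\kappa=H^K .
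$$

By taking $c$ small, we may assume that $H$ is large in terms of $\alpha$. Let $\mathcal V$ be the catalogue from Lemma 2.

Write $\#(M,t)$ for the number of singular values of $M$ that exceed $t$. Weyl's inequality states that

$$
\#(M+M',t+t')\le\#(M,t)+\#(M',t').
$$

**Step 1: a net.** Let $\bar R$ have rows of unit $l_1$ norm. Round each entry towards zero to a multiple of $1/m$, and call the result $\hat R$. In each row, the error has $l_\infty$ norm at most $1/m$ and $l_1$ norm at most one. Hence $\|\bar R-\hat R\|_F^2\le H/m$, and

$$
\#(\bar R-\hat R,\beta)\le\alpha^2H/16\qquad\text{for}\quad\beta=\frac4{\alpha\sqrt m}. \tag{17}
$$

The set $\mathcal R$ of possible matrices $\hat R$ has at most $(2H+1)^{mH}$ elements.

**Step 2: a subspace.** For each $(V,\hat R)\in\mathcal V\times\mathcal R$, let the columns of $Q\in\mathbb R^{H\times p}$ be $p$ leading right singular vectors of $V_n^\top\hat R$. Let $\Pi$ be the projection onto the span of $p$ columns of a random rotation.

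As a function of the rotation, $\|\Pi Q\|_F^2$ is $2\sqrt p$-Lipschitz and has mean $p^2/H$. By Eq. (6), it falls below half its mean with probability at most $\exp(-\alpha^3H^2/1152)$. The logarithm of the number of pairs is at most

$$
C(K+1)cH^2+mH\log(2H+1).
$$

For small $c$ and large $H$, this is below $\alpha^3H^2/1152$. So we can fix $\Pi$ such that $\|\Pi Q\|_F^2\ge\alpha p/2$ for all pairs.

The $p$ singular values of $\Pi Q$ are at most one. At least $\alpha p/4\ge\alpha^2H/4$ of them are therefore at least $\sqrt\alpha/2$.

**Step 3: the data.** Choose $A$ with $\Gamma=I+(\kappa-1)\Pi$. For a small rational $\theta\in(0,\frac12]$, put

$$
M=\Big(2H\Gamma^2-\frac H{1-\theta}I\Big)^{1/2}.
$$

Let $e_i$ denote the coordinate vectors. With probability $1-\theta$, draw $s$ uniformly from the vectors $\pm He_i/(1-\theta)$. With probability $\theta$, draw it uniformly from the vectors $\pm\sqrt{H/\theta}\,Me_i$.

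The first part contributes exactly $\|v\|_1$ to $\|v\|_s$. The second contributes $O(\sqrt\theta)\|v\|_1$ as $\theta\to0$. So we can fix $\theta$ such that

$$
\|v\|_1\le\|v\|_s\le2\|v\|_1\qquad\text{for all }v.
$$

Let $\xi$ be independent of $s$ and uniform on the vectors $\pm\sqrt D\,e_j$ in $\mathbb R^D$. Then $x=As+\omega\xi$ takes finitely many values with rational probabilities, so its law is that of a finite data set.

We have $\mathbb Ess^\top=2H\Gamma^2$. The data covariance is thus $2H\,AA^++\omega^2I$, which is white on the principal subspace. Since $D\sigma^2\ge(D-H)\omega^2$, Eq. (7) shows that $\mathcal L_{\rm full}$ is finite. By Lemma 1(a),

$$
\mathcal L_{\rm full}\ge\mathcal L_0-H\log2-o(1). \tag{18}
$$

**Step 4: the limiting loss.** We claim that, for all invertible $R$ and all $T\in\mathcal F$,

$$
\ell(R,T)\ge\big(\tfrac12-3\alpha\big)H\log H. \tag{19}
$$

By the invariance of $\ell$, we may assume that all rows of $R$ have the same $l_1$ norm $b$ and that $\|R\|_F^2=H$. Then $b\ge1$. With $\bar R=R/b$,

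$$
\ell\ge H\log b+J\ge\max\big\{J,\,-\log|\det\bar R|\big\}.
$$

We may therefore assume $J\le H\log H$.

Take $V$ from Lemma 2. The $n$ smallest eigenvalues of $\Gamma$ equal one, so Eq. (10) gives

$$
\tfrac12\log\det\big(I+(\kappa^2-1)Y_n^\top\Pi Y_n\big)\le4H\log H .
$$

Each singular value of $\Pi Y_n$ above $1/H$ contributes at least $(K-1)\log H$ to the left side. Hence $\#(\Pi Y_n,1/H)\le\alpha^2H/16$.

We have $V_n^\top\bar R\,\Pi=(V_n^\top\bar RY_n)(Y_n^\top\Pi)$, where the first factor has norm at most $\sqrt H$. Also $H^{-1/2}\le\beta$. Together with Eq. (17), this yields

$$
\#\big(V_n^\top\hat R\,\Pi,\,2\beta\big)\le\alpha^2H/8 . \tag{20}
$$

Let $\tau$ be the $p$-th largest singular value of $V_n^\top\hat R$. Then $\hat R^\top V_nV_n^\top\hat R\succeq\tau^2QQ^\top$. By Step 2, the matrix $V_n^\top\hat R\,\Pi$ has at least $\alpha^2H/4$ singular values of size at least $\tau\sqrt\alpha/2$. Comparing with Eq. (20) gives $\tau\le4\beta/\sqrt\alpha$.

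The matrices $\hat R$ and $V_nV_n^\top\hat R$ differ by a matrix of rank at most $p$. Using Eq. (17) again,

$$
\#\big(\bar R,\,5\beta/\sqrt\alpha\big)\le2p+\alpha^2H/16\le3\alpha H .
$$

These large singular values have product at most $e^{H/5}$, because $\|\bar R\|_F^2\le H$. Each of the others is at most $20\alpha^{-3/2}H^{-(1-\alpha)/2}$, which is below one. Consequently

$$
-\log|\det\bar R|\ge(1-3\alpha)(1-\alpha)\tfrac H2\log H-O_\alpha(H),
$$

and Eq. (19) follows for large $H$.

**Step 5: conclusion.** By Lemma 1(b) and Eq. (19), for all sufficiently small $\omega$, every solution with covariances in $\mathcal F$ satisfies

$$
\mathcal L\le\mathcal L_0-\big(\tfrac12-4\alpha\big)H\log H .
$$

Since $\varepsilon=10\alpha$ and $H$ is large, Eq. (18) completes the proof. ∎
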